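# Differentially Private SGD Without a Clipping Threshold: Scale-Free Regret from Hidden Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient methods clip every gradient, and the threshold trades bias against noise. Zhang, Bu, Wu and Hong proposed to avoid this trade-off by keeping the clipped-off part in a hidden error buffer. We show that their single buffer does not provide the stated privacy, but that a different use of hidden buffers removes the threshold altogether. Our algorithm is $(\epsilon,\delta)$-differentially private for arbitrary gradients and is given no information about their size. Let $m=\tilde\Theta(\sqrt d/\epsilon)$. On a convex set of diameter $D$, and on every adaptively chosen gradient sequence with sorted norms $\gamma_1\ge\dots\ge\gamma_T$, its expected regret is

$$O\Big(D\,\mathbb E\sum_i\gamma_i\min\{1,\sqrt{m/i}\}\Big).$$

This is at most the non-private AdaGrad bound times $O(\sqrt{m\log T})$. For every profile of norms, it is within $O(\sqrt{\log T})$ of the best private algorithm that knows the profile. When the mean squared gradient norm is bounded, the regret grows as $\tilde O(\sqrt T)$, whereas fixed-threshold methods suffer $\Omega(T^{2/3})$. In stochastic convex optimization with a finite $p$-th gradient moment, $1<p<2$, one pass attains the minimax private rate with high probability. This requires no smoothness, no convexity of individual losses, and no knowledge of $p$ or of the moment.

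## 1 Introduction

**Background.** Differentially private SGD (Abadi et al., 2016) limits the influence of a record by clipping its gradient to norm $C$, and then adds noise proportional to $C$. A small threshold biases the updates (Chen et al., 2020; Koloskova et al., 2023; Khah et al., 2025). A large one buries ordinary gradients in noise meant for rare ones.

Without privacy, no such choice is needed. Gradient descent with AdaGrad stepsizes has regret $O(D(\sum_t\|g^t\|^2)^{1/2})$ on every sequence (Duchi et al., 2011; Orabona and Pál, 2018). That single inequality also gives optimal rates under heavy-tailed noise (Liu, 2025).

Zhang et al. (2024) asked for a private method that likewise has no clipping bias and no threshold to tune. Their algorithm, DiceSGD, stores what clipping removes in an unreleased buffer and applies it later. We take up their question, and their idea of postponing large contributions.

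**Challenges.** Existing guarantees need prior information about the gradients.

In online learning, DP-FTRL (Kairouz et al., 2021) has regret $\tilde O(DGd^{1/4}\sqrt{T/\epsilon})$ given a bound $G$ on every gradient. Faster methods for oblivious adversaries (Asi et al., 2024a) also assume such a bound. The private AdaGrad of Asi et al. (2021) clips to an ellipsoid chosen before the run. Quantile clipping (Andrew et al., 2021) learns a scale but keeps clipping a fixed fraction of the gradients. Clip21 and its variants (Khirirat et al., 2023; Islamov et al., 2025) use smooth local losses and repeated visits to each client.

For heavy-tailed stochastic convex optimization, the work of Kamath et al. (2022) and Lowy and Razaviyayn (2023) led to the near-optimal rates of Asi et al. (2024b) and Lowy (2026a,b). These near-optimal results assume convex sample losses and known moments of their Lipschitz constants, and they use many passes on nonsmooth problems.

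Postponement raises two problems of its own. A buffer can carry one record's influence into many later updates, which breaks the privacy of DiceSGD (Proposition 2.3). A postponed gradient is also stale, and the largest gradients must wait the longest.

**Our Contributions.** We introduce SieveSGD, which keeps one hidden buffer for each order of magnitude and releases a buffer once it holds enough gradients.

- We prove a private regret bound that depends only on the realized gradient norms (Theorems 3.1 and 3.2). To our knowledge, it is the first AdaGrad-type private bound that needs no prior limit on the gradients. The main new ingredient is an update rule that cancels the cost of staleness at all scales at once.
- We show that the bound is nearly optimal for each profile of norms (Theorem 3.6), and polynomially better than any fixed threshold allows (Proposition 2.2).
- We obtain one-pass rates under the classical assumption of an unbiased gradient with a finite $p$-th moment. The convex rate is minimax optimal, up to $\sqrt{\log T}$ at $p=2$. The non-convex rate has no error floor (Corollaries 3.4 and 3.5).

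## 2 Preliminaries

### 2.1 Notations and assumptions

**Problem formulation.** Let $\mathcal X\subset\mathbb R^d$ be closed and convex, contain $0$, and have diameter at most $D$. In round $t=1,\dots,T$, the algorithm publishes $x^t\in\mathcal X$ and receives a vector $g^t$ from the $t$-th record. Its regret is

$$\mathrm{Reg}_T=\max_{u\in\mathcal X}\sum_{t=1}^T\langle g^t,x^t-u\rangle .$$

A *record* is an arbitrary measurable map $(x^1,\dots,x^t)\mapsto g^t\in\mathbb R^d$, for example $g^t=\nabla f(x^t;\xi_t)$. A *dataset* is a list of $T$ records. In utility statements the dataset may be random, independently of the algorithm's coins. This covers i.i.d. samples as well as adversaries who see $x^t$ before choosing $g^t$.

**Definition 2.1.** An algorithm is $(\epsilon,\delta)$-DP if, for all datasets $\mathcal D,\mathcal D'$ that differ in one record and all measurable $\mathcal S$,

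$$\Pr_{\mathcal D}[(x^1,\dots,x^T)\in\mathcal S]\le e^\epsilon\Pr_{\mathcal D'}[(x^1,\dots,x^T)\in\mathcal S]+\delta .$$

Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $\mathrm{clip}(v,C)$ is the projection of $v$ onto the ball of radius $C$. The letter $c$ denotes positive absolute constants. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and

$$s=\frac{8\sqrt{\log(2/\delta)}}{\epsilon},\qquad b=\Big\lceil\frac4\epsilon\log\frac{8T^2}{\delta}\Big\rceil,\qquad m=4b+\lceil s\sqrt d\rceil. \tag{1}$$

### 2.2 Clipping with a fixed threshold

A *fixed-threshold method* chooses $C>0$, a noise multiplier $\sigma\ge d^{-1/2}$, and a matrix $A$ whose $T$ columns have norm at most one. It observes the noisy rows

$$\sum_tA_{it}\,\mathrm{clip}(g^t,C)+\mathcal N(0,C^2\sigma^2I),$$

each after the last round that the row involves. Its iterates are arbitrary randomized functions of the rows seen so far.

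This class contains one-pass DPSGD, DP-FTRL and matrix mechanisms, followed by any optimizer. Their usual calibration is $\sigma\asymp\sqrt{\log(1/\delta)}/\epsilon$, so that $\sigma\sqrt d=\tilde\Theta(m)$.

**Proposition 2.2.** Let $T\ge64$, and let $\mathcal X$ be the centered ball of diameter $D$. For every fixed-threshold method there is a random dataset with $\sum_t\|g^t\|^2\le T$ and

$$\mathbb E\,\mathrm{Reg}_T\ge cD\min\{T,(\sigma\sqrt d)^{1/3}T^{2/3}\}.$$

### 2.3 Error feedback with one hidden buffer

DiceSGD draws a fresh minibatch of size $B$ from $N$ records at each step, starts from $e^0=0$, and sets

$$v^t=\frac1B\sum_i\mathrm{clip}(g_i^t,C_1)+\mathrm{clip}(e^t,C_2),\qquad e^{t+1}=e^t+\frac1B\sum_ig_i^t-v^t .$$

The model moves by $-\eta(v^t+w^t)$, where $w^t\sim\mathcal N(0,\sigma_1^2I)$. For $C_1=C_2$ and $B\le N/5$, the privacy theorem of Zhang et al. (2024) asserts that

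$$\sigma_1^2=\frac{96\,TB^2C_1^2\log(1/\delta)}{N^2\epsilon^2} \tag{2}$$

suffices whenever the gradients have some finite bound. This assertion is false.

**Proposition 2.3.** Let $C_1=C_2$ and $N\ge200B\sqrt{\log(1/\delta)}/\epsilon$, and let $T\ge10N/B$ be even. DiceSGD with noise (2) is not $(\epsilon,\delta)$-DP, even for linear losses in one dimension when only the last iterate is released.

A single large gradient can keep the buffer saturated for the rest of the run. We will instead hold a large gradient back until others of similar size have arrived. Both propositions are proved in Appendix B.

## 3 Differentially private SGD with one buffer per scale

### 3.1 Algorithm description

The *level* of a nonzero gradient $g$ is the integer $j$ with $2^{j-1}<\|g\|\le2^j$. Put $a_j=m2^j$. Let $\pi$ be the distribution on $\{0,\dots,2b\}$ with $\pi(i)\propto e^{-\epsilon|i-b|/4}$. All variables start at zero and are created when first used.

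> **Algorithm 1: SieveSGD, hidden part.** For $t=1,\dots,T$:
>
> 1. Publish the current $x$ as $x^t$, and receive $g^t$.
> 2. If $g^t\neq0$, let $j$ be its level. If $c_j=0$, draw $\theta_j\sim\pi$. Set $e_j\leftarrow e_j+g^t$ and $c_j\leftarrow c_j+1$.
> 3. For each $j$ with $c_j>0$, in increasing order, draw a fresh $\nu\sim\pi$. If $c_j\ge m+\theta_j+\nu$:
>    - release $h=e_j+w$, where $w\sim\mathcal N(0,s^24^jI)$;
>    - reset $e_j$ and $c_j$ to zero, and call Algorithm 2 on $(j,h)$.

A release contains at least $m$ gradients, and a buffer never holds more than $m+4b\le2m$. At level $j$, the norms of the stored gradients therefore sum to at most $2a_j$, while $\mathbb E\|w\|^2\le a_j^2$.

The public part keeps a release count $N_k$ and a vector $q_k$ for each level, and one more vector $q_*$. Define

$$Z(\Lambda,q)=-D\Big(q_*+\frac{12}{\Lambda}\sum_ka_kq_k\Big).$$

> **Algorithm 2: SieveSGD, public update on $(j,h)$.**
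>
> 1. Set $N_j\leftarrow N_j+1$ and $\Lambda\leftarrow\sum_ka_k\sqrt{N_k}$.
> 2. Let $z=Z(\Lambda,q)$, $y=\Pi(z)$ and $n=(z-y)/\|z-y\|$, with $n=0$ if $z=y$. Put $\tilde h=h+\max\{0,-\langle h,n\rangle\}\,n$.
> 3. Set $q_*\leftarrow\mathrm{clip}(q_*+\tilde h/\Lambda,1)$. For every $k$, set $q_k\leftarrow\mathrm{clip}\big(q_k+\sqrt{N_k}\,\tilde h/(12\Lambda),1\big)$.
> 4. Set $x\leftarrow\Pi(Z(\Lambda,q))$.

The vector $q_*$ performs ordinary projected gradient descent. The vectors $q_k$ pay for staleness. If other releases push the model far while buffer $k$ is filling, then $q_k$ hits the boundary of its ball. Each such overflow contributes a *negative* term to the regret.

Several components have precedents. The release rule is a truncated form of the sparse-vector partitioning of Dwork et al. (2015a). Grouping values by magnitude appears in one-shot private summation (Dong et al., 2024). Step 2 of Algorithm 2 is the constraint reduction of Cutkosky and Orabona (2018) and Cutkosky (2020). Gradient sliding (Lan, 2016) and multilevel Monte Carlo, used privately by Ghazi et al. (2024), also treat different terms at different frequencies, but for a fixed objective.

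**Cost.** Suppose the gradients occupy $K$ levels. The algorithm uses $O(Kd)$ memory and $O(d+K)$ operations per round. Each of its at most $T/m$ releases costs $O(Kd)$ operations and two projections.

### 3.2 Theoretical analysis

Let $\gamma_1\ge\dots\ge\gamma_T$ be the realized norms $\|g^t\|$ in sorted order, and define

$$\Phi=\Phi(\gamma)=\sum_{i=1}^T\gamma_i\min\{1,\sqrt{m/i}\}.$$

**Theorem 3.1 (Regret).** On every dataset, SieveSGD satisfies

$$\mathbb E\,\mathrm{Reg}_T\le3000\,D\,\mathbb E\,\Phi .$$

Moreover, for every fixed $B>0$,

$$\Pr[\Phi\le B\text{ and }\mathrm{Reg}_T>3000DB]\le\delta/2.$$

Two elementary bounds, proved in Appendix A.1, explain the size of $\Phi$. For every $C>0$ and every $p\in(1,2]$,

$$\Phi\le2C\sqrt{mT}+\sum_t(\|g^t\|-C)_+, \tag{3}$$

$$\Phi\le\kappa_p\,m^{1-1/p}\Big(\sum_t\|g^t\|^p\Big)^{1/p},\qquad \kappa_p^2=\min\Big\{\frac p{2-p},\,1+\log T\Big\}. \tag{4}$$

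By (3), SieveSGD matches the noise-plus-bias bound of clipping at the best threshold in hindsight. Inequality (4) with $p=2$ is the private AdaGrad bound. On the sequences of Proposition 2.2 it gives regret $O(D\sqrt{mT\log T})$.

**Proof sketch of Theorem 3.1:**

1. We split the regret into regret on the released vectors, a delay cost, unreleased gradients, and noise.
2. Regret on the released vectors is $O(D\Lambda)$, up to noise, *minus* a weighted sum of the overflows of the $q_k$.
3. While buffer $j$ fills, the overflows of $q_j$ control all partial sums of the updates. These partial sums control the motion of every $q_k$, and hence of the model.
4. The overflow terms in steps 2 and 3 cancel, and $\Lambda\le4\Phi$.

**Privacy guarantee.** Changing a record affects at most two buffers, and only until each is next emptied.

**Theorem 3.2 (Privacy).** SieveSGD is $(\epsilon,\delta)$-DP for arbitrary records. This remains true if all release times, levels and released vectors are published.

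**Stochastic optimization.** The next two results use the following standard assumption.

**Assumption 3.3.** The samples $\xi_t$ are i.i.d. For every $x$ in the domain of $f$, the vector $\mathbb E\,g(x;\xi)$ is a (sub)gradient of $f$ at $x$, and $\mathbb E\|g(x;\xi)\|^p\le G^p$, where $p\in(1,2]$.

The moment bound holds separately at each $x$. Sample losses need not be convex, smooth or Lipschitz, and the algorithm is given neither $p$ nor $G$.

**Corollary 3.4 (Convex objectives).** Let $f$ be convex on $\mathcal X$ and let Assumption 3.3 hold. Run SieveSGD with $g^t=g(x^t;\xi_t)$, and let $\bar x=\frac1T\sum_tx^t$. Then

$$f(\bar x)-\min_{\mathcal X}f=O\Big(\kappa_pGD\,(m/T)^{1-1/p}\Big),$$

both in expectation and with probability at least $1-\delta$.

For non-convex $f$, let $\|\nabla f(\vartheta)\|_\varrho$ be the distance from $0$ to the convex hull of the gradients at points within distance $\varrho$ of $\vartheta$.

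**Corollary 3.5 (Non-convex objectives).** Let $f$ be continuously differentiable on $\mathbb R^d$, let $f(\vartheta^0)-\inf f\le\Delta$, and let Assumption 3.3 hold. Take $T=JM$ and $\varrho>0$. Running $J$ copies of SieveSGD inside the online-to-non-convex conversion of Cutkosky et al. (2023) is $(\epsilon,\delta)$-DP and returns $\hat\vartheta$ with

$$\mathbb E\|\nabla f(\hat\vartheta)\|_\varrho\le\frac{\Delta}{J\varrho}+O\Big(\kappa_pG\,(m/M)^{1-1/p}\Big).$$

If $f$ is $L$-smooth, then $\|\nabla f\|\le\|\nabla f\|_\varrho+L\varrho$. The choice $J=M=\sqrt T$, $\varrho=T^{-1/4}$ then drives the expected gradient norm to zero at a fixed privacy budget, using no problem constants.

**Optimality.** Define

$$\Phi_-(\gamma)=\sum_{i\le m}\gamma_i+\Big(m\sum_{i>m}\gamma_i^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $\Phi\le\sqrt{1+\log T}\;\Phi_-$.

**Theorem 3.6 (Lower bounds).** There is an absolute $\delta_0>0$ with the following property. Let $\delta\le\min\{\delta_0,T^{-2}\}$ and $d\ge400\log(1/\delta)$, and let $\mathcal X$ be the centered ball of diameter $D$.

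**(a)** For every $\gamma_1\ge\dots\ge\gamma_T\ge0$ and every $(\epsilon,\delta)$-DP algorithm, some random dataset with $\|g^t\|\le\gamma_t$ for all $t$ forces $\mathbb E\,\mathrm{Reg}_T\ge cD\,\Phi_-(\gamma)$.

**(b)** Every $(\epsilon,\delta)$-DP map from $T$ samples to $\mathcal X$ has expected excess loss at least $cGD\min\{1,m/T\}^{1-1/p}$ on some distribution of linear losses satisfying Assumption 3.3.

Part (b) follows the known rare-outlier argument (Barber and Duchi, 2014; Lowy and Razaviyayn, 2023; Lowy, 2026b). We include it to show that, in this regime, Corollary 3.4 is tight up to a constant for each fixed $p<2$, including its dependence on $\delta$. Lower bounds against adaptive adversaries were proved for private experts by Asi et al. (2023).

| Method | Must know | Condition on gradients | Guarantee |
|---|---|---|---|
| DP-FTRL | $G$ | every norm at most $G$ | regret $\tilde O(DG\sqrt{mT})$ |
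| Best fixed threshold | $G$ | mean square at most $G^2$ | regret $\tilde\Omega(DGm^{1/3}T^{2/3})$ |
| **SieveSGD** | nothing | mean square at most $G^2$ | regret $\tilde O(DG\sqrt{mT})$ |
| Asi et al. (2024b) | moments | convex samples, second moment of Lipschitz constants | excess loss $\tilde O(DG\sqrt{m/T})$, many passes |
| **SieveSGD** | nothing | Assumption 3.3, convex mean | excess loss $O(\kappa_pDG(m/T)^{1-1/p})$, one pass |

*Table 1: Comparison for $T\ge m$. "Must know" refers to information about the gradients.*

## 4 Conclusion

One-pass private gradient descent needs no clipping threshold. Hidden buffers sorted by magnitude give unconditional privacy, and public clipped accumulators cancel the resulting delay.

The results have limits. A factor $\sqrt{\log T}$ remains between the upper and lower bounds when the gradients spread over many scales. With convex sample losses and more than two moments, the multi-pass rates of Asi et al. (2024b) are faster than ours. We do not claim that Corollary 3.5 is optimal. The diameter $D$ must be known, the constants are not optimized, and we have run no experiments.

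## A Proof of results in Section 3

We begin with four facts about a clipped accumulator, known in hysteresis theory as the stop operator.

**Lemma A.1.** Let $\|q_0\|\le1$ and $q_r=\mathrm{clip}(q_{r-1}+v_r,1)$ for $r=1,\dots,n$. Define the overflow $\lambda_r=(\|q_{r-1}+v_r\|-1)_+$.

1. $-\langle v_r,q_{r-1}\rangle\le\frac12(\|q_{r-1}\|^2-\|q_r\|^2)+\frac12\|v_r\|^2-\lambda_r$.
2. $\|\sum_rv_r\|\le2+\sum_r\lambda_r$.
3. If $\|v_1+\dots+v_r\|\le\omega$ for all $r\le n$, then $\|q_n-q_0\|\le3\omega$.
4. If $v_r=h_r/\Lambda_r$ with $\Lambda_r$ positive and nondecreasing, then for all $\|u\|\le1$,
$$\sum_r\langle h_r,u-q_{r-1}\rangle\le2\Lambda_n+\sum_r\frac{\|h_r\|^2}{2\Lambda_r}.$$

*Proof.* We have $q_{r-1}+v_r=(1+\lambda_r)q_r$, and $\|q_r\|=1$ whenever $\lambda_r>0$. Squaring gives $\|q_{r-1}+v_r\|^2\ge\|q_r\|^2+2\lambda_r$, which is part 1. Summing gives

$$q_n-q_0=\sum_rv_r-\sum_r\lambda_rq_r, \tag{5}$$

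which implies part 2.

Part 3 is trivial if $\omega\ge2/3$ or if there is no overflow. Otherwise put $o_r=q_r-(v_1+\dots+v_r)$. Then $o_{r-1}=o_r+\lambda_rq_r$, so

$$\|o_{r-1}\|^2\ge\|o_r\|^2+2\lambda_r(1-\omega).$$

Sum up to the last overflow, at which $\|o_r\|\ge1-\omega$. This gives

$$\sum_r\lambda_r\le\frac{1-(1-\omega)^2}{2(1-\omega)}\le2\omega,$$

and (5) proves part 3.

For part 4, non-expansiveness of the projection gives

$$\langle h_r,u-q_{r-1}\rangle\le\frac{\Lambda_r}2\big(\|q_{r-1}-u\|^2-\|q_r-u\|^2\big)+\frac{\|h_r\|^2}{2\Lambda_r}.$$

Sum by parts, using $\|q_r-u\|^2\le4$. ∎

### A.1 Properties of $\Phi$

Let $n(\tau)=\#\{t:\|g^t\|>\tau\}$ and $\psi(n)=\sum_{i\le n}\min\{1,\sqrt{m/i}\}$. Then

$$\Phi=\int_0^\infty\psi(n(\tau))\,d\tau,\qquad \min\{n,\sqrt{mn}\}\le\psi(n)\le\min\{n,2\sqrt{mn}\}.$$

Splitting the integral at $C$ proves (3).

For $p'=p/(p-1)$, comparison with an integral gives $\sum_{i\le T}\min\{1,(m/i)^{p'/2}\}\le m\kappa_p^2$. Hölder's inequality and $p'\ge2$ then prove (4).

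Let $n_j$ be the total number of gradients of level $j$. Since $n(\tau)\ge n_j$ for $\tau\in(2^{j-2},2^{j-1}]$,

$$\sum_j2^j\min\{n_j,\sqrt{mn_j}\}\le4\Phi. \tag{6}$$

### A.2 Proof of Theorem 3.1

Number the releases $r=1,\dots,R$. Release $r$ has level $j_r$, contains the gradients of a set of rounds $\mathcal B_r$, and equals $h_r=\sum_{t\in\mathcal B_r}g^t+w_r$.

A subscript $r$ on $N_k,\Lambda,z,y,\tilde h,q_k,q_*$ denotes the value computed in the $r$-th call of Algorithm 2. In particular, $z_r=Z(\Lambda_r,q_{\cdot,r-1})$. Let $\lambda_{k,r}$ be the overflow of $q_k$ in that call, and write $\Lambda=\Lambda_R$, with $\Lambda=0$ if $R=0$. Note that $j_r$, $\Lambda_r$ and $y_r$ are determined before $w_r$ is drawn.

Since $N_{j,R}\le\lfloor n_j/m\rfloor$, inequality (6) gives $\Lambda\le4\Phi$. Also $\Lambda_r^2\ge\sum_{i\le r}a_{j_i}^2$, so for every $r$,

$$\sum_{i\le r}\frac{a_{j_i}^2}{\Lambda_i}\le2\Big(\sum_{i\le r}a_{j_i}^2\Big)^{1/2}\le2\Lambda_r. \tag{7}$$

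At most $\min\{n_j,2m\}$ gradients of level $j$ are never released. By (6), the unreleased gradients contribute at most $8D\Phi$ to the regret. Hence, for every $u\in\mathcal X$,

$$\sum_t\langle g^t,x^t-u\rangle\le8D\Phi+\sum_r\langle h_r,y_r-u\rangle+\sum_r\sum_{t\in\mathcal B_r}\langle g^t,x^t-y_r\rangle+\sum_r\langle w_r,u-y_r\rangle. \tag{8}$$

We bound the three sums in turn. Define the weighted overflow

$$Q=144\sum_r\ \sum_{k:\,N_{k,r}\ge1}\frac{a_k\lambda_{k,r}}{\sqrt{N_{k,r}}}.$$

**Step I: the released vectors.** In step 2 of Algorithm 2, the projection property gives $\langle n,z-u\rangle\ge\|z-y\|$. Therefore

$$\langle h_r,y_r-u\rangle\le\langle\tilde h_r,z_r-u\rangle,\qquad\|\tilde h_r\|\le\|h_r\|.$$

Since $\|u\|\le D$, Lemma A.1(4) applies to $q_*$ with comparator $-u/D$ and gives

$$\sum_r\langle\tilde h_r,-Dq_{*,r-1}-u\rangle\le2D\Lambda+D\sum_r\frac{\|h_r\|^2}{2\Lambda_r}.$$

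If $N_{k,r}=0$, then $q_{k,r-1}=0$. Otherwise Lemma A.1(1), with $v_r=\sqrt{N_{k,r}}\,\tilde h_r/(12\Lambda_r)$, gives

$$-\frac{12a_k}{\Lambda_r}\langle\tilde h_r,q_{k,r-1}\rangle\le\frac{144a_k}{\sqrt{N_{k,r}}}\Big(\frac{\|q_{k,r-1}\|^2-\|q_{k,r}\|^2}2-\lambda_{k,r}\Big)+a_k\sqrt{N_{k,r}}\,\frac{\|h_r\|^2}{2\Lambda_r^2}.$$

For fixed $k$, the weights $1/\sqrt{N_{k,r}}$ do not increase with $r$, and $q_k$ starts at zero. The weighted differences of squares thus have a nonpositive sum over $r$. For fixed $r$, the last terms sum over $k$ to $\|h_r\|^2/(2\Lambda_r)$. We obtain

$$\sum_r\langle h_r,y_r-u\rangle\le D\Big(2\Lambda+\sum_r\frac{\|h_r\|^2}{\Lambda_r}-Q\Big). \tag{9}$$

**Step II: the delay.** The first release of level $j$ contributes at most $2a_jD$ to the double sum in (8). Over all levels, first releases contribute at most $2D\Lambda$.

Now let $r_0<r_1$ be the $i$-th and $(i+1)$-st releases of level $j$. Define

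$$\omega=\max_{r_0\le r\le r'<r_1}\Big\|\sum_{l=r+1}^{r'}\frac{\tilde h_l}{\Lambda_l}\Big\|.$$

We have $N_{j,l}=i$ for $r_0<l<r_1$. Lemma A.1(2), applied to $q_j$, gives

$$\omega\le\frac{12}{\sqrt i}\Big(2+\sum_{r_0<l<r_1}\lambda_{j,l}\Big). \tag{10}$$

Take $t\in\mathcal B_{r_1}$. Then $x^t=\Pi(Z(\Lambda_r,q_{\cdot,r}))$ for some $r$ with $r_0\le r<r_1$. Lemma A.1(3) gives $\|q_{*,r}-q_{*,r_1-1}\|\le3\omega$.

For any level $k$, the weights $\sqrt{N_{k,l}}$ are nondecreasing in $l$. By summation by parts, every partial sum of the inputs to $q_k$ over calls $r+1,\dots,r_1-1$ has norm at most $\sqrt{N_{k,r_1}}\,\omega/12$. Lemma A.1(3) then gives

$$\frac{12}{\Lambda_{r_1}}\sum_ka_k\|q_{k,r}-q_{k,r_1-1}\|\le\frac{3\omega}{\Lambda_{r_1}}\sum_ka_k\sqrt{N_{k,r_1}}=3\omega .$$

Finally, $\|\sum_ka_kq_{k,r}\|\le\Lambda_r$. Replacing $\Lambda_r$ by $\Lambda_{r_1}$ in $Z(\Lambda_r,q_{\cdot,r})$ therefore moves it by at most

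$$12D\Big(1-\frac{\Lambda_r}{\Lambda_{r_1}}\Big)\le12D\log\frac{\Lambda_{r_1}}{\Lambda_{r_0}}.$$

Since $\Pi$ is non-expansive, these three estimates yield

$$\|x^t-y_{r_1}\|\le D\Big(6\omega+12\log\frac{\Lambda_{r_1}}{\Lambda_{r_0}}\Big).$$

The gradient norms in $\mathcal B_{r_1}$ sum to at most $2a_j$. By (10), this release contributes at most

$$Da_j\Big(\frac{288}{\sqrt i}+\frac{144}{\sqrt i}\sum_{r_0<l<r_1}\lambda_{j,l}+24\log\frac{\Lambda_{r_1}}{\Lambda_{r_0}}\Big).$$

Sum over $i$ and $j$. The first terms total at most $576D\Lambda$, and the second at most $DQ$.

For each $j$, the logarithms telescope to at most $\log(\Lambda/a_j)\le\sqrt{\Lambda/a_j}$. The values $a_j$ of the released levels belong to a geometric sequence of ratio $2$ and are at most $\Lambda$. Hence $\sum_j\sqrt{a_j\Lambda}\le4\Lambda$, and the third terms total at most $96D\Lambda$. Including the first releases,

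$$\sum_r\sum_{t\in\mathcal B_r}\langle g^t,x^t-y_r\rangle\le D(674\Lambda+Q). \tag{11}$$

The term $Q$ cancels when (9) and (11) are added.

**Step III: the noise.** For the analysis only, define $\hat q_0=0$ and $\hat q_r=\mathrm{clip}(\hat q_{r-1}+w_r/\Lambda_r,1)$. By Lemma A.1(4),

$$\sum_r\langle w_r,u-y_r\rangle\le2D\Lambda+D\sum_r\frac{\|w_r\|^2}{2\Lambda_r}+\sum_r\langle w_r,D\hat q_{r-1}-y_r\rangle .$$

We also have $\|h_r\|^2\le8a_{j_r}^2+2\|w_r\|^2$. Combining these bounds with (7), (8), (9), (11) and $\Lambda\le4\Phi$ gives, on every run,

$$\mathrm{Reg}_T\le2800D\Phi+3D\sum_r\frac{\|w_r\|^2}{\Lambda_r}+\sum_r\langle w_r,D\hat q_{r-1}-y_r\rangle. \tag{12}$$

The vector $D\hat q_{r-1}-y_r$ has norm at most $2D$ and is determined before $w_r$ is drawn.

For the bound in expectation, we may assume $\mathbb E\Phi<\infty$. The last sum in (12) then has at most $T$ integrable terms, each of mean zero. By (7), the middle term has mean at most $6D\,\mathbb E\Lambda\le24D\,\mathbb E\Phi$. This proves the first claim.

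For the second claim, keep only the releases with $\Lambda_r\le4B$. This condition is known before $w_r$ is drawn, and it discards nothing when $\Phi\le B$. Write $w_r=a_{j_r}\chi_r/\sqrt{n_*}$, where $\chi_r$ is standard Gaussian and, by (1),

$$n_*=m^2/s^2\ge d+4\log(2/\delta).$$

The numbers $\mu_r=a_{j_r}^2/(16B\Lambda_r)$ are at most $1/4$, and they sum to at most $1/2$ by (7). For $\mu\le1/4$ we have $\mathbb E e^{\mu\|\chi\|^2}\le e^{2\mu d}$. The corresponding exponential supermartingale shows that $\sum_r\mu_r\|\chi_r\|^2\le d+\log(4/\delta)\le n_*$, except with probability $\delta/4$. In that case $\sum_r\|w_r\|^2/\Lambda_r\le16B$.

The last sum in (12) has conditionally Gaussian increments with total variance at most $64D^2B^2/n_*$. It exceeds $8DB$ with probability at most $e^{-n_*/2}\le\delta/4$. Substituting both bounds into (12) completes the proof. ∎

### A.3 Proof of Theorem 3.2

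Let $\mathcal D$ and $\mathcal D'$ differ in round $t^*$. A transcript lists all releases with their times and levels. It determines the iterates, and hence the gradients under either dataset. These gradients agree except in round $t^*$.

**Step I: the transcript density.** For each level, the release times cut the rounds into *cycles*. Every cycle ends in a release, except possibly the last. For a cycle $I$ of level $j$, let $c(t)$ count the level-$j$ gradients from the start of $I$ through round $t$. If $I$ ends with a release in round $t_I$, put

$$F_I=\sum_\theta\pi(\theta)\,\Pr_\nu[c(t_I)\ge m+\theta+\nu]\prod_{t\in I,\ t<t_I}\Pr_\nu[c(t)<m+\theta+\nu].$$

If $I$ has no release, omit the release factor and take the product over all of $I$.

Different cycles use independent draws. The transcript density is therefore $\prod_IF_I$ times the Gaussian densities of the released vectors. All but finitely many $F_I$ equal one.

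Let $E$ be the event that no draw from $\pi$ equals $0$ or $2b$. There are at most $2T^2$ draws, so

$$\Pr[E^c]\le4T^2e^{-\epsilon b/4}\le\delta/2.$$

The density restricted to $E$ has the same product form, with factors $F_I^\circ\le F_I$ in which the draws actually made avoid these two values.

**Step II: the release times.** Write $F'_I$ for the factors under $\mathcal D'$. The counts differ in at most two cycles, each containing $t^*$. In every other cycle, $F_I^\circ\le F_I'$.

Suppose the counts under $\mathcal D'$ are smaller by one from $t^*$ onward. The non-release factors can only increase. In the release factor, substitute $\nu-1$ for $\nu$, which is allowed because $\nu\ge1$ on $E$. This gives $F_I^\circ\le e^{\epsilon/4}F_I'$.

Suppose instead that the counts are larger by one from $t^*$ onward. If the buffer is empty throughout $I$ under $\mathcal D$, then $F^\circ_I=F_I'$, because $m>1$. Otherwise $\theta\le2b-1$ on $E$, and we substitute $\theta+1$ for $\theta$. This preserves every non-release and the release, so again $F_I^\circ\le e^{\epsilon/4}F_I'$.

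Thus $\prod_IF_I^\circ\le e^{\epsilon/2}\prod_IF_I'$.

**Step III: the released vectors.** Along the transcript, let $\Delta_r$ be the buffer content at release $r$ under $\mathcal D$ minus that under $\mathcal D'$. It is determined before $w_r$ is drawn. The changed record affects either one release by at most $2\cdot2^{j_r}$, or two releases by at most $2^{j_r}$ each. Hence $\sum_r\|\Delta_r\|^2/4^{j_r}\le4$.

Under $\mathcal D$, the log-ratio of the Gaussian densities is

$$\mathcal L=\sum_r\frac{\langle w_r,\Delta_r\rangle+\|\Delta_r\|^2/2}{s^24^{j_r}}.$$

By the Gaussian martingale tail bound, except with probability $\delta/2$,

$$\mathcal L\le\frac2{s^2}+\frac2s\sqrt{2\log(2/\delta)}\le\frac\epsilon2.$$

On $E\cap\{\mathcal L\le\epsilon/2\}$, the density under $\mathcal D$ is at most $e^\epsilon$ times the density under $\mathcal D'$. The complement has probability at most $\delta$. The iterates are functions of the transcript, so the theorem follows. ∎

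### A.4 Proofs of Corollaries 3.4 and 3.5

**Corollary 3.4.** Let $x^\star$ minimize $f$ on $\mathcal X$, and let $\mathbb E_t$ condition on everything before $\xi_t$ is used. By convexity,

$$T\big(f(\bar x)-f(x^\star)\big)\le\sum_t\langle\mathbb E_tg^t,x^t-x^\star\rangle. \tag{13}$$

The right side has mean at most $\mathbb E\,\mathrm{Reg}_T$. By (4) and Jensen's inequality, $\mathbb E\Phi\le\kappa_pm^{1-1/p}GT^{1/p}$. Theorem 3.1 now gives the bound in expectation.

For the high-probability bound, let $\tau$ be the power of two with $6\le\tau/(G(T/m)^{1/p})<12$. Then $TG^p/\tau^p\le m/6$. Put

$$\hat g^t=g^t\,\mathbf 1[\|g^t\|\le\tau],\qquad Y_t=\min\{1,\|g^t\|^p/\tau^p\}.$$

Since $\mathbb E_tY_t\le G^p/\tau^p$, we have $\mathbb E\exp(\sum_tY_t)\le e^{m/3}$. So the event $E=\{\sum_tY_t<m\}$ fails with probability at most $e^{-2m/3}$.

Consider a second run in which every gradient of norm above $\tau$ is replaced by zero. Couple the two runs by using the same samples, and the same coins for each pair of round and level. On $E$, fewer than $m$ gradients exceed $\tau$, so none of them is released. By induction the two runs then have identical iterates, and the second run has $\Phi\le\kappa_pm\tau$ by (4).

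Apply Theorem 3.1 to the second run. Outside $E^c$ and a further event of probability $\delta/2$,

$$\sum_t\langle\hat g^t,x^t-x^\star\rangle\le3000D\kappa_pm\tau .$$

Two terms separate this sum from (13). The first is the truncation bias,

$$\sum_t\langle\mathbb E_t(g^t-\hat g^t),x^t-x^\star\rangle\le DTG^p\tau^{1-p}\le Dm\tau/6.$$

The second is the martingale $S=\sum_t\langle\mathbb E_t\hat g^t-\hat g^t,x^t-x^\star\rangle$. Its increments are bounded by $2D\tau$ and have conditional variance at most $D^2\tau^{2-p}G^p$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{S/(2D\tau)}\le e^{m/24}$. Hence $\Pr[S>2Dm\tau]\le e^{-2m/3}$.

The total failure probability is at most $\delta/2+2e^{-2m/3}\le\delta$. Since $m\tau/T\le12G(m/T)^{1-1/p}$, the claim follows. ∎

**Corollary 3.5.** Divide the rounds into $J$ epochs of length $M$. In each epoch, run a fresh copy of SieveSGD, with parameters (1), on the centered ball of radius $\varrho/M$. Draw public independent $u_t$ uniform on $[0,1]$, and set

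$$\vartheta^t=\vartheta^{t-1}+x^t,\qquad\tilde\vartheta^t=\vartheta^{t-1}+u_tx^t,\qquad g^t=g(\tilde\vartheta^t;\xi_t).$$

Return the starting point of a uniformly random epoch. Each record is used in one epoch only, so privacy follows from Theorem 3.2 and post-processing.

Integrating over $u_t$ gives $\mathbb E[f(\vartheta^t)-f(\vartheta^{t-1})]=\mathbb E\langle g^t,x^t\rangle$. Within an epoch,

$$\sum_t\langle g^t,x^t\rangle=\mathrm{Reg}_M-\frac\varrho M\Big\|\sum_tg^t\Big\|.$$

Summing over epochs and applying Theorem 3.1 with (4), we obtain

$$\frac1J\sum_{\text{epochs}}\mathbb E\Big\|\frac1M\sum_tg^t\Big\|\le\frac\Delta{J\varrho}+O\big(\kappa_pG(m/M)^{1-1/p}\big).$$

Within an epoch, apply Lemma A.1(4) to the martingale differences $h_t=g^t-\nabla f(\tilde\vartheta^t)$, with $\Lambda_t^2=\sum_{i\le t}\|h_i\|^2$ and initial zero terms skipped. Taking expectations gives

$$\mathbb E\Big\|\sum_th_t\Big\|\le3\,\mathbb E\Big(\sum_t\|h_t\|^2\Big)^{1/2}\le3\,\mathbb E\Big(\sum_t\|h_t\|^p\Big)^{1/p}\le6GM^{1/p}.$$

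So the preceding bound also holds with $\nabla f(\tilde\vartheta^t)$ in place of $g^t$. All points $\tilde\vartheta^t$ of an epoch lie within $\varrho$ of its starting point, which proves the claim. ∎

### A.5 Proof of Theorem 3.6

The adversary subtracts from each gradient everything that the iterates reveal about it. This makes the algorithm's expected loss zero, while privacy keeps the remainder large.

**Lemma A.2.** Split the rounds into consecutive blocks. Give each block $\beta$ its own independent collection of random vectors in the unit ball, including $v_\beta$ and one vector $\zeta^t$ for each of its rounds. Let $\mathcal F_t$ be generated by $x^1,\dots,x^t$ and the vectors of earlier blocks. Define sequentially

$$g^t=\frac{\gamma_t}2\big(\zeta^t-\mathbb E[\zeta^t\mid\mathcal F_t]\big).$$

Put $A_\beta=\sum_{t\in\beta}\gamma_t$ and $W=\sum_\beta A_\beta^2$. Suppose that

$$\mathbb E\langle\zeta^t-\mathbb E[\zeta^t\mid\mathcal F_t],v_\beta\rangle\ge1/4\quad\text{whenever }t\in\beta .$$

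Then, on the centered ball of diameter $D$, we have $\mathbb E\,\mathrm{Reg}_T\ge D\sqrt W/2048$.

*Proof.* Fix versions of the conditional expectations with values in the unit ball. Given all the block vectors, $g^t$ is a function of $x^1,\dots,x^t$ with norm at most $\gamma_t$. We have thus defined a random dataset.

Since $\mathbb E[g^t\mid\mathcal F_t]=0$, the expected regret equals $\frac D2\mathbb E\|S\|$, where $S=\sum_tg^t$. The block sums $Y_\beta$ are martingale differences, with

$$\|Y_\beta\|\le A_\beta,\qquad\mathbb E\|Y_\beta\|\ge\mathbb E\langle Y_\beta,v_\beta\rangle\ge A_\beta/8.$$

Hence $\mathbb E\|S\|^2\ge W/64$. For the partial sums $S_\beta$, expanding the fourth power gives

$$\mathbb E\|S_\beta\|^4\le\mathbb E\|S_{\beta-1}\|^4+8A_\beta^2\,\mathbb E\|S_{\beta-1}\|^2+3A_\beta^4,$$

so $\mathbb E\|S\|^4\le4W^2$. By Hölder's inequality,

$$\mathbb E\|S\|\ge\frac{(\mathbb E\|S\|^2)^{3/2}}{(\mathbb E\|S\|^4)^{1/2}}\ge\frac{\sqrt W}{1024}.\qquad∎$$

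Next we use the standard fingerprinting argument (Bun et al., 2014; Dwork et al., 2015b), with the duplication of records introduced by Steinke and Ullman (2016). Put

$$\ell=\log(1/\delta),\qquad k_0=\Big\lfloor\frac{\sqrt{d/\ell}}{20}\Big\rfloor,\qquad k_1=\Big\lfloor\frac\ell{4\epsilon}\Big\rfloor,\qquad k=k_0k_1.$$

Under the hypotheses of the theorem, $cm\le k\le m$.

Draw $v$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $v$, draw $\zeta_1,\dots,\zeta_{k_0}\in\{\pm d^{-1/2}\}^d$ with mean $v$ and with all coordinates independent. Then $\mathbb E\langle\zeta_i,v\rangle=1/3$.

**Lemma A.3.** Suppose each of the $T$ records is either fixed or a fixed function of one $\zeta_i$, and each $\zeta_i$ is used by $n_i\le k_1$ records. Let $U$ be an $(\epsilon,\delta)$-DP output with values in the unit ball. Then

$$\sum_i\mathbb E\langle U,\zeta_i-v\rangle=2\,\mathbb E\langle U,v\rangle\le1/6 .$$

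*Proof.* Fix a coordinate $l$. Put $\mu=\sqrt d\,v_l$ and $P(\mu)=\mathbb E[U_l\mid\mu]$, which is a polynomial. Differentiating the Bernoulli likelihood gives

$$(1-\mu^2)P'(\mu)=\sqrt d\;\mathbb E\Big[U_l\sum_i(\zeta_{il}-v_l)\,\Big|\,\mu\Big].$$

Integration by parts gives $\mathbb E[(1-\mu^2)P'(\mu)]=2\,\mathbb E[\mu P(\mu)]$. Summing over $l$ proves the identity.

If $n_i=0$, the $i$-th term is zero. Otherwise, let $U'$ be the output when $\zeta_i$ is replaced by a conditionally independent copy. Hoeffding's inequality gives $\Pr[\langle U',\zeta_i-v\rangle>\sqrt{2\ell/d}]\le\delta$. By group privacy, the same event for $U$ has probability at most

$$e^{n_i\epsilon}(1+n_i)\delta\le2n_i\delta^{3/4}.$$

Each inner product is at most $2$. The sum is therefore at most

$$k_0\sqrt{2\ell/d}+4T\delta^{3/4}\le\sqrt2/20+4\delta^{1/4},$$

which is at most $1/6$ when $\delta_0$ is small enough. ∎

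**Part (a).** Use blocks of length $k$, with the last possibly shorter. In each block draw fresh $v,\zeta_1,\dots,\zeta_{k_0}$, and let $\zeta^t$ run through the $\zeta_i$, using each at most $k_1$ times.

Condition on the vectors of earlier blocks. Then $U=\mathbb E[\zeta^t\mid\mathcal F_t]$ is a fixed function of the iterates, so it is private. The records of earlier blocks are fixed, and each record of the current block is a function of one $\zeta_i$. Records from round $t$ onward do not affect $U$ and can be replaced by zero. Lemma A.3 gives

$$\mathbb E\langle\zeta^t-U,v\rangle\ge\frac13-\frac1{12}=\frac14,$$

so Lemma A.2 applies.

The first $m$ rounds lie in $O(1)$ blocks, so $\sum_{i\le m}\gamma_i=O(\sqrt W)$. For $i$ in a block $\beta\ge2$ we have $\gamma_i\le A_{\beta-1}/k$, so $\sum_{i>k}\gamma_i^2\le W/k$. Together these give $\Phi_-(\gamma)=O(\sqrt W)$, which proves (a).

**Part (b).** Put $\rho=\min\{1,e^{-9}k/T\}$ and $H=G\rho^{-1/p}$. A sample loss is zero with probability $1-\rho$. Otherwise it is $x\mapsto-H\langle\zeta_i,x\rangle$ for a uniformly random $i\le k_0$. Assumption 3.3 holds for every value of the $\zeta_i$.

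Let $\bar\zeta$ be the average of the $\zeta_i$, and write the output as $DU/2$ with $\|U\|\le1$. The excess loss is

$$\tfrac12\rho HD\big(\|\bar\zeta\|-\langle\bar\zeta,U\rangle\big)\ge0.$$

The probability that some index is sampled more than $k_1$ times is at most

$$k_0\frac{(\rho T/k_0)^{k_1+1}}{(k_1+1)!}\le Te^{-8k_1}\le T\delta\le\frac12.$$

Condition on any sequence of indices for which this does not happen. Lemma A.3 gives

$$\mathbb E\langle\bar\zeta,U\rangle=(1+2/k_0)\,\mathbb E\langle U,v\rangle\le1/4,$$

while $\mathbb E\|\bar\zeta\|\ge\mathbb E\langle\bar\zeta,v\rangle=1/3$. The expected excess loss is thus at least $\rho HD/48=GD\rho^{1-1/p}/48$. Some fixed value of the $\zeta_i$ attains this bound. ∎

## B Proof of results in Section 2

### B.1 Proof of Proposition 2.2

Put $n=\sigma\sqrt d\ge1$ and $C_*=\max\{1,(T/n)^{1/3}\}$. We must force regret $cDT/C_*$.

**Case I: $C\le C_*$.** Draw independent uniform signs $\eta,\eta_1,\eta_2,\dots$, and fix a unit vector $u_0$. In the first $T'=\lfloor T/(4C_*^2)\rfloor$ rounds, let

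$$g^t=\tfrac12C_*(3\eta_t+\eta)\,u_0,$$

and let $g^t=0$ afterwards. The squared norms sum to at most $T$.

The nonzero clipped gradients equal $C\eta_tu_0$, so $x^t$ is independent of $(\eta_t,\eta)$. The algorithm's expected loss is therefore zero. The comparator $-\eta Du_0/2$ has expected loss $-DC_*T'/4$. Since $T\ge64$, we have $T'\ge T/(8C_*^2)$, and the expected regret is at least $DT/(32C_*)$.

**Case II: $C>C_*$.** Apply Lemma A.2 with $\gamma_t=1$ and blocks of length $k=\lfloor Cn\rfloor$. Within each block let $\zeta^t=v$, where $v$ is uniform on $\{\pm d^{-1/2}\}^d$. All gradients have norm at most $1<C$, so none is clipped.

Enlarge $\mathcal F_t$ to $\mathcal G_t$ by adding the rows observed so far and the coins that the method uses to choose its iterates. The gradients of earlier blocks and the past centering terms are known under $\mathcal G_t$. Subtracting them from the rows is a transformation that can be inverted row by row. It leaves the observations

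$$\tfrac12\alpha_iv+\mathcal N(0,C^2\sigma^2I),$$

where $\alpha$ is the sum of the columns of $A$ in the current block. In particular, $\|\alpha\|\le k$.

Summing over the observed rows, put $\mu^2=\sum_i\alpha_i^2/(4C^2n^2)\le1/4$. The posterior mean of $\sqrt d\,v_l$ is $\tanh(\mu^2\sqrt d\,v_l+\mu\chi_l)$, where $\chi_l$ is a standard Gaussian independent of $v$. By Jensen's inequality and $|\tanh z|\le|z|$,

$$\mathbb E\|\mathbb E[v\mid\mathcal F_t]\|^2\le\mathbb E\|\mathbb E[v\mid\mathcal G_t]\|^2\le\mu^4+\mu^2\le5/16.$$

Thus $\mathbb E\langle v-\mathbb E[v\mid\mathcal F_t],v\rangle\ge11/16$, and Lemma A.2 applies with $W\ge\min\{T^2,kT/2\}$. Finally, $k\ge C_*n/2$ and $C_*^3n\ge T$, so $W\ge T^2/(4C_*^2)$. ∎

### B.2 Proof of Proposition 2.3

Let every loss in $\mathcal D$ be zero. Form $\mathcal D'$ by replacing one loss with $x\mapsto C_1(1+BT)x$. Both datasets have bounded gradients and bounded variance, which are the only assumptions on the losses in the privacy theorem of Zhang et al. (2024). Consider

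$$S=\frac{x^0-x^T}{\eta}=\sum_{t<T}v^t+\sum_{t<T}w^t .$$

By (2) and the lower bound on $N$, the Gaussian term has standard deviation at most $C_1T/20$.

Under $\mathcal D$, every $v^t$ is zero, so $\Pr[S>C_1T/4]\le0.01$.

Under $\mathcal D'$, both $e^t$ and $v^t$ are always nonnegative. Sampling the changed record adds $C_1T$ to the buffer, and the buffer loses at most $C_1$ per step. Hence $v^t\ge C_1$ in every later step. The record is sampled in the first $T/2$ steps with probability at least $1-e^{-5}$, and in that case $\sum_tv^t\ge C_1T/2$. Therefore

$$\Pr_{\mathcal D'}[S>C_1T/4]\ge0.98>0.01\,e^\epsilon+\delta,$$

which contradicts $(\epsilon,\delta)$-DP. ∎
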